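# A short proof of strong vector duality for the Markowitz portfolio optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wanka (1999) assigned a biobjective dual to the Markowitz problem without short sales. He proved that the objective vector of each properly efficient portfolio is attained by an efficient dual solution, and he derived optimality conditions. We give a short, self-contained proof of this theorem. The dual solution is written down explicitly, and one identity yields its admissibility, its efficiency and complementary slackness. No scalar duality theorem, multiplier rule or separation theorem is used. The covariance matrix may be singular.

**Keywords:** portfolio optimization, vector duality, proper efficiency, optimality conditions.

## 1. Introduction

An investor divides one unit of capital among $n$ securities, whose returns have mean vector $\mu\in\mathbb R^n$ and covariance matrix $\sigma$. Of $\sigma$ we use only that it is symmetric and that
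$$V(u):=u^T\sigma u\ge 0\qquad\text{for all }u\in\mathbb R^n .$$
Let $e_1,\dots,e_n$ be the unit vectors and let $e=(1,\dots,1)^T$. Inequalities between vectors, including strict ones, are meant componentwise. Short sales are excluded, so the admissible portfolios form the simplex
$$\mathcal A=\{x\in\mathbb R^n:\ x\ge0,\ e^Tx=1\}.$$
Asking for a large expected return and a small variance leads to the problem of Markowitz (1952),
$$(P)\qquad F(x)=\begin{pmatrix}-\mu^Tx\\ V(x)\end{pmatrix}\ \longrightarrow\ \operatorname*{v-min}_{x\in\mathcal A}.$$
We use the same solution concept as Wanka (1999).

**Definition 1.** A portfolio $\bar x\in\mathcal A$ is *properly efficient* if, for some $\lambda\in\mathbb R^2$ with $\lambda>0$,
$$\lambda^TF(\bar x)\le\lambda^TF(x)\qquad\text{for all }x\in\mathcal A .$$
Any such $\lambda$ is called a *scalarizing vector* of $\bar x$.

The purpose of this note is to simplify the proof of Wanka's strong duality theorem for these portfolios. Section 2 recalls the dual problem and discusses earlier work. Sections 3 and 4 contain the proofs, which rely on no cited result. Theorems 1 and 2 are numbered as in Wanka's paper.

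## 2. The dual portfolio optimization problem

For $y\in\mathbb R^n$ and $z,\lambda\in\mathbb R^2$ define the slack vector
$$s_\lambda(y,z)=-\lambda_1(\mu+z_1e)-\lambda_2(2\sigma y+z_2e).\tag{1}$$
In this notation Wanka's dual problem is
$$(P^*)\qquad G(y,z)=\begin{pmatrix}z_1\\ z_2-V(y)\end{pmatrix}\ \longrightarrow\ \operatorname*{v-max}_{(y,z)\in\mathcal B},$$
with the admissible set
$$\mathcal B=\{(y,z)\in\mathbb R^n\times\mathbb R^2:\ s_\lambda(y,z)\ge0\ \text{ for some }\lambda>0\}.$$

**Definition 2.** A point $(\bar y,\bar z)\in\mathcal B$ is an *efficient solution* to $(P^*)$ if no $(y,z)\in\mathcal B$ satisfies both $G(y,z)\ge G(\bar y,\bar z)$ and $G(y,z)\ne G(\bar y,\bar z)$.

Wanka (1999) obtains weak duality from the Schwarz inequality for semidefinite matrices, which he proves with an eigenvector decomposition. For strong duality he scalarizes $(P)$ and introduces an auxiliary scalar dual. The duality theorem of quadratic programming supplies a solution of that problem, which is then converted into a solution of $(P^*)$. Dorn (1960) proves the quadratic programming theorem by means of linear programming duality.

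Short sales were treated by Wanka and Göhler (2001). For more general convex vector problems, Wanka and Boţ (2001) and Boţ, Grad and Wanka (2007) also pass through a scalar dual, obtained from conjugate duality.

The proof below needs none of this machinery, but its ingredients have clear precedents.

- The primal solution of a convex quadratic program can itself serve, up to sign, as part of the dual solution. This goes back to Dorn (1960).
- Moving towards a vertex is the step of Frank and Wolfe (1956), and is the usual way to obtain first-order conditions on a simplex. Its connection with scalar duality is developed by Clarkson (2010) and Jaggi (2011, Section 2 and Lemma 4). Explicit scalar multipliers appear in Bomze, Rinaldi and Zeffiro (2021, Section 5.1).
- Our identity (3) is Wanka's weak duality estimate with the discarded terms retained. Our $\bar z$ is given by his formula, evaluated at $\bar y=-\bar x$.

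What we add is the observation that this identity, applied at that point before its admissibility is known, proves the vector theorem directly.

## 3. Weak duality

**Theorem 1.** *No $x\in\mathcal A$ and $(y,z)\in\mathcal B$ satisfy both $G(y,z)\ge F(x)$ and $G(y,z)\neq F(x)$.*

**Proof.** Let $x\in\mathcal A$ and $(y,z)\in\mathcal B$, and choose $\lambda>0$ with $s_\lambda(y,z)\ge0$. Both terms on the right of identity (3) below are then nonnegative, so
$$\lambda^TG(y,z)\le\lambda^TF(x).\tag{2}$$
Since $\lambda>0$, the two relations in the theorem would contradict (2). ∎

The identity comes from completing a square. It does not require $(y,z)$ to be admissible.

**Lemma 1.** *For all $x\in\mathcal A$, $y\in\mathbb R^n$ and $z,\lambda\in\mathbb R^2$,*
$$\lambda^T\big(F(x)-G(y,z)\big)=\lambda_2V(x+y)+x^Ts_\lambda(y,z).\tag{3}$$

**Proof.** Using $\sigma=\sigma^T$ and $x^Te=1$, we have
$$\begin{aligned}
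\lambda_2V(x+y)&=\lambda_2\big(V(x)+2x^T\sigma y+V(y)\big),\\
x^Ts_\lambda(y,z)&=\lambda_1(-\mu^Tx-z_1)-\lambda_2(2x^T\sigma y+z_2).
\end{aligned}$$
On adding these equations the mixed terms cancel, and (3) remains. ∎

## 4. Strong duality and optimality conditions

**Theorem 2.** *Let $\bar x$ be a properly efficient solution to $(P)$. Then the point $(\bar y,\bar z)$ given by*
$$\bar y=-\bar x,\qquad \bar z_1=-\mu^T\bar x,\qquad \bar z_2=2V(\bar x)\tag{4}$$
*belongs to $\mathcal B$, is an efficient solution to $(P^*)$, and satisfies*
$$F(\bar x)=G(\bar y,\bar z).\tag{5}$$
*For every scalarizing vector $\lambda$ of $\bar x$ the following optimality conditions hold:*
$$\text{i)}\qquad \bar y^T\sigma\bar y+\bar x^T\sigma\bar x+2\bar y^T\sigma\bar x=0,\tag{6}$$
$$\bar x^T\sigma(\bar x+\bar y)=0,\qquad \bar y^T\sigma(\bar x+\bar y)=0,\tag{7}$$
$$\text{ii)}\qquad \bar x^T\big[\lambda_1(\mu+\bar z_1e)+\lambda_2(2\sigma\bar y+\bar z_2e)\big]=0.\tag{8}$$

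**Proof.** Substituting (4) gives (5), (6) and (7). Let $\lambda$ be a scalarizing vector of $\bar x$ and put $s=s_\lambda(\bar y,\bar z)$. By Definition 1, (5) and (3),
$$0\le\lambda^T\big(F(x)-F(\bar x)\big)=\lambda_2V(x-\bar x)+x^Ts\qquad\text{for all }x\in\mathcal A.\tag{9}$$
At $x=\bar x$ the equality in (9) reads $\bar x^Ts=0$, which is (8).

Now fix $i$ and take $x=(1-t)\bar x+te_i\in\mathcal A$ with $0<t\le1$. Then (9) becomes
$$0\le\lambda_2t^2\,V(e_i-\bar x)+t\,s_i .$$
Dividing by $t$ and letting $t\downarrow0$ gives $s_i\ge0$. Hence $s\ge0$, and so $(\bar y,\bar z)\in\mathcal B$.

Finally, by Theorem 1 and (5), no $(y,z)\in\mathcal B$ has $G(y,z)\ge G(\bar y,\bar z)$ and $G(y,z)\ne G(\bar y,\bar z)$. Thus $(\bar y,\bar z)$ is efficient. ∎

Wanka also shows that (6) implies (7) in general, and that the optimality conditions are sufficient for the scalarized problem. The first two remarks recover these facts without assuming (4).

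**Remark 1.** Conditions (6) and (7) are equivalent for arbitrary $\bar x,\bar y\in\mathbb R^n$. The sum of the equations in (7) is (6). Conversely, (6) says that $V(u)=0$ for $u=\bar x+\bar y$. For every $v\in\mathbb R^n$ we then have
$$0\le V(u+tv)=2t\,v^T\sigma u+t^2V(v)\qquad\text{for all }t\in\mathbb R,$$
which forces $v^T\sigma u=0$. The choices $v=\bar x$ and $v=\bar y$ give (7).

**Remark 2.** Take any $\bar x\in\mathcal A$, $\lambda>0$ and $(\bar y,\bar z)$ with $s_\lambda(\bar y,\bar z)\ge0$. Conditions i) and ii) say that the two nonnegative terms on the right of (3) vanish. They are therefore equivalent to $\lambda^TF(\bar x)=\lambda^TG(\bar y,\bar z)$. In that case (2) shows that $\bar x$ minimizes $\lambda^TF$ on $\mathcal A$, and that $(\bar y,\bar z)$ maximizes $\lambda^TG$ subject to $s_\lambda\ge0$. Together with Theorem 2, this shows that $\bar x$ is properly efficient exactly when i) and ii) hold for some such $\lambda$ and $(\bar y,\bar z)$.

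**Remark 3.** The hypothesis of Theorem 2 cannot be weakened. If (5) holds for some $\bar x\in\mathcal A$ and $(\bar y,\bar z)\in\mathcal B$, then $\bar x$ is properly efficient by (2).
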